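\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\toP}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\hx}{\widehat{\xi}}

\begin{document}

\title{A short proof of the uniform second order expansion\\ of the trimmed Hill estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bhattacharya, Kallitsis and Stoev proved that, under second order regular variation, the trimmed Hill estimator equals its ideal Pareto counterpart plus an explicit bias and a negligible error, uniformly over all trimming levels up to $h(k)=o(k)$. We derive this theorem in full from one pointwise inequality and the weak law of large numbers. The argument does not separate the cases $\rho>0$ and $\rho=0$, and it needs no uniform limit theorem for order statistics. We also give short proofs of the accompanying results on the minimax rate and on weighted sequential testing. For the latter, the approximation of the test statistics is extended to every index that the test examines.
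\end{abstract}

\section{Introduction}

Consider independent observations $X_1,\dots,X_n$ whose distribution function $F$ has a heavy right tail with index $\xi>0$. In terms of the tail quantile function, this means that
\begin{equation}\label{e:Q}
Q(t):=\inf\{x:F(x)\ge 1-1/t\}=t^{\xi}L(t),\qquad t>1,
\end{equation}
with $L$ slowly varying. Write $X_{(n,n)}\ge\dots\ge X_{(1,n)}$ for the order statistics. To estimate $\xi$ when the $k_0$ largest of them may be corrupted, Bhattacharya, Kallitsis and Stoev \cite{BKS17,BKS} proposed the {\em trimmed Hill estimator}
\begin{equation}\label{e:trim}
\hx_{k_0,k}:=\frac{1}{k-k_0}\Bigg(k_0\log\frac{X_{(n-k_0,n)}}{X_{(n-k,n)}}+\sum_{i=k_0+1}^{k}\log\frac{X_{(n-i+1,n)}}{X_{(n-k,n)}}\Bigg),\qquad 0\le k_0<k<n.
\end{equation}
The choice $k_0=0$ gives the estimator of Hill \cite{Hill}.

The main asymptotic result of \cite{BKS} is Theorem 3.5 there.\footnote{All references to statements and proofs in \cite{BKS} concern the arXiv version of August 2018.} It identifies the effect of $L$ on \eqref{e:trim} uniformly in $k_0<h(k)=o(k)$. Both the asymptotic normality of the estimator and the analysis of the associated outlier test rest on it. Its proof passes through an auxiliary process indexed by $k_0$, whose limit is found over the whole range $0\le k_0<k$. This takes uniform strong laws for ratios of Gamma variables, a random Riemann sum, a split into bounded and large $k_0$, and separate arguments for positive and zero second order parameter $\rho$ (Lemmas 6.3, 6.4, 6.7 and 6.9 in \cite{BKS}).

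Several related expansions are available. For $k_0=0$ there is a classical argument: apply a uniform second order inequality to the ratios of the top Pareto order statistics, forget their order, and use the law of large numbers (see de Haan and Peng \cite{dHP} and Section 3.2 of \cite{dHF}). Beirlant {\em et al.}\ \cite{BDGS} established a finer exponential representation of the individual log-spacings. Boucheron and Thomas \cite{BT} obtained concentration inequalities under a von Mises condition, which is not assumed here. Bhattacharya and Beirlant \cite{BB} expanded \eqref{e:trim} in all max-domains of attraction, along a given sequence $k_0=o(k)$ and at the scale $k^{-1/2}$. Other ways of removing order statistics are studied in \cite{ZDS} and \cite{BAB}.

\medskip
{\em Our contribution} is to show that uniformity in $k_0$ costs only one more inequality than the classical argument for $k_0=0$. The bracket in \eqref{e:trim} is the sum of {\em all} $k$ log-excesses, each capped at the $(k_0+1)$-th largest. This form is familiar from life testing as the total time on test of Epstein and Sobel \cite{ES}. The parameter $k_0$ thus enters the sum only through the cap. In the bias term, capping an excess ratio $x$ at level $z$ causes an error of at most a constant times $\sqrt{x/z}$. The lowest cap tends to infinity, and $\sqrt{x}$ is integrable under the Pareto law. Hence one i.i.d.\ average controls all trimming levels at once.

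No result of \cite{BKS} is assumed. Apart from elementary probability, we use only the uniform convergence theorem \cite[Theorem 1.5.2]{BGT}: if $g$ is regularly varying with index $-\rho$, then
\begin{equation}\label{e:UCT}
g(\lambda t)/g(t)\to\lambda^{-\rho}\quad\mbox{as }t\to\infty,\mbox{ uniformly for $\lambda$ in compact subsets of }(0,\infty).
\end{equation}

\medskip
{\em Outline.} Section \ref{sec:pareto} recalls the exact distribution theory for Pareto samples. Section \ref{sec:general} states the main result, Theorem \ref{t:main}, together with the results on the minimax rate and on sequential testing. The proofs are in the Appendix. That of the main result is Section \ref{sec:proof-main}, and it relies only on Proposition \ref{p:pareto}(i) and Lemma \ref{l:count}.

\section{Trimming as Capping: The Pareto Regime}\label{sec:pareto}

Let $Y,Y_1,\dots,Y_n$ be i.i.d.\ standard Pareto variables, so that $\PP(Y>y)=1/y$ for $y\ge1$. For $1\le k<n$, put
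$$
\tau:=Y_{(n-k,n)},\qquad Z_i:=Y_{(n-i+1,n)}/\tau,\quad i=1,\dots,k+1.
$$
Thus $Z_1>\dots>Z_k>Z_{k+1}=1$ almost surely. The following facts go back to R\'enyi \cite{Renyi}.

\begin{proposition}\label{p:pareto}
{\rm (i)} The vector $(Z_1,\dots,Z_k)$ is distributed as $k$ independent copies of $Y$ arranged in decreasing order.

{\rm (ii)} The variables $E_i:=i\log(Z_i/Z_{i+1})$, $i=1,\dots,k$, are i.i.d.\ standard exponential.
\end{proposition}

\begin{proof}
The top $k+1$ order statistics have density proportional to $(1-1/t)^{n-k-1}t^{-2}\prod_{i\le k}y_i^{-2}$ on $y_1>\dots>y_k>t>1$. The substitution $y_i=tz_i$ turns this into a function of $t$ times $\prod_{i\le k}z_i^{-2}$ on $z_1>\dots>z_k>1$, which gives (i). The $\log Z_i$ therefore have density proportional to $\exp(-\sum a_i)$ on the cone $a_1>\dots>a_k>a_{k+1}=0$. The linear bijection $e_i=i(a_i-a_{i+1})$ maps this cone onto $(0,\infty)^k$, and $\sum e_i=\sum a_i$. This gives (ii).
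\end{proof}

Let $\hx^*_{k_0,k}$ be the statistic \eqref{e:trim} computed from the ideal sample $Y_1^\xi,\dots,Y_n^\xi$, and write $x\wedge z=\min(x,z)$. Then
\begin{equation}\label{e:ideal}
\hx^*_{k_0,k}=\frac{\xi}{k-k_0}\sum_{i=1}^k\log(Z_i\wedge Z_{k_0+1})=\frac{\xi}{k-k_0}\sum_{i=k_0+1}^kE_i .
\end{equation}
The first equality holds because $Z_i\wedge Z_{k_0+1}$ equals $Z_{k_0+1}$ for $i\le k_0$ and $Z_i$ otherwise. The second is summation by parts.

\section{The General Heavy Tailed Regime}\label{sec:general}

As in \cite{BKS}, realize the sample as $X_i=Q(Y_i)$. By \eqref{e:Q}, the same capping gives
\begin{equation}\label{e:R}
R_{k_0,k}:=\hx_{k_0,k}-\hx^*_{k_0,k}=\frac1{k-k_0}\sum_{i=1}^k\log\frac{L\big(\tau(Z_i\wedge Z_{k_0+1})\big)}{L(\tau)} .
\end{equation}
All limits below are taken as $n\to\infty$, with
$$
k=k(n)\to\infty,\qquad k/n\to0,\qquad h=h(k)=o(k).
$$
There is no loss in taking $h$ to be an integer with $1\le h\le k/2$. A statistic may be given any value when it is undefined (for instance when $X_{(n-k,n)}\le0$), since the proofs work on events where this does not occur.

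\subsection{The Minimax Rate in the Hall Class}

For $B,\rho>0$, let $\mathcal D_\xi(B,\rho)$ consist of the distributions satisfying \eqref{e:Q} with $|L(x)-1|\le Bx^{-\rho}$. The next statement is Theorem 3.3 of \cite{BKS}. It says that trimming preserves the optimal rate $n^{-\rho/(2\rho+1)}$ of Hall and Welsh \cite{HW}.

\begin{theorem}[uniform consistency]\label{t:hall}
If $k\asymp n^{2\rho/(2\rho+1)}$ and $a(n)\sqrt k\to\infty$, then
$$
\inf_{F\in\mathcal D_\xi(B,\rho)}\PP_F\Big(\max_{0\le k_0<h}|\hx_{k_0,k}-\xi|\le a(n)\Big)\longrightarrow1 .
$$
\end{theorem}
\noindent See Section \ref{sec:proof-hall} for the proof.

\subsection{The Uniform Expansion and Asymptotic Normality}

Let $c\in\mathbb R$ and $\rho\ge0$, let $g>0$ be regularly varying with index $-\rho$, and set
$$
\psi(x):=\int_1^x\nu^{-\rho-1}\,d\nu,\qquad f_t(x):=\frac1{g(t)}\log\frac{L(tx)}{L(t)} .
$$
The second order condition of \cite{BKS}, which comes from \cite{BDGS}, requires that for each $\varepsilon>0$ there be a $t_\varepsilon$ such that
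\begin{equation}\label{e:SO}
|f_t(x)-c\psi(x)|\le
\begin{cases}\varepsilon,&\rho>0,\\ \varepsilon x^{\varepsilon},&\rho=0,\end{cases}
\qquad\mbox{for all }t\ge t_\varepsilon,\ x\ge1 .
\end{equation}

\begin{theorem}[main result]\label{t:main}
Under \eqref{e:SO},
\begin{equation}\label{e:main}
\max_{0\le k_0<h}\Big|\frac{R_{k_0,k}}{g(n/k)}-\frac{c}{1+\rho}\Big|\toP0 .
\end{equation}
In particular, if
\begin{equation}\label{e:A}
k^\delta g(n/k)\to A\in[0,\infty)
\end{equation}
for some $\delta>0$, then
\begin{equation}\label{e:main-A}
k^\delta\max_{0\le k_0<h}\Big|R_{k_0,k}-\frac{cAk^{-\delta}}{1+\rho}\Big|\toP0 .
\end{equation}
\end{theorem}
\noindent See Section \ref{sec:proof-main} for the proof. Relation \eqref{e:main-A} with $A>0$ is Theorem 3.5 of \cite{BKS}, and the following consequence is Corollary 3.6 there.

\begin{corollary}
Assume \eqref{e:SO}, and \eqref{e:A} with $\delta=1/2$. For any sequence $k_0=o(k)$,
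$$
\sqrt k\,(\hx_{k_0,k}-\xi)\stackrel{d}{\longrightarrow}N\Big(\frac{cA}{1+\rho},\,\xi^2\Big).
$$
\end{corollary}

\begin{proof}
By \eqref{e:ideal} and the central limit theorem, $\sqrt k(\hx^*_{k_0,k}-\xi)$ converges in law to $N(0,\xi^2)$. By \eqref{e:main-A}, $\sqrt kR_{k_0,k}\toP cA/(1+\rho)$. Add the two terms.
\end{proof}

\begin{remark}
Lemma 6.9 of \cite{BKS} also describes how the bias varies when $k_0$ is proportional to $k$. The theorem makes no claim about that range, and most of our saving comes from never computing the bias there.
\end{remark}

\subsection{The Level of the Weighted Sequential Test}

The outlier test of \cite{BKS} is built from the statistics
$$
T_{j}:=\frac{(k-j-1)\hx_{j+1,k}}{(k-j)\hx_{j,k}},\qquad U_{j}:=\big|2T_{j}^{\,k-j-1}-1\big|,\qquad j=0,\dots,k-2 .
$$
Fix $q\in(0,1)$ and levels $\alpha_j\in(0,1)$, depending on $k$, with $\prod_{j=0}^{k-2}(1-\alpha_j)=1-q$. The test finds no outliers, written $\widehat k_0=0$, exactly when $U_j<1-\alpha_j$ for all $j$. Let $T^*_j$ and $U^*_j$ be the same statistics for the ideal sample. The next result contains Theorems 3.8 and 3.10 of \cite{BKS}.

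\begin{theorem}\label{t:test}
Assume \eqref{e:SO} and \eqref{e:A}.
\begin{enumerate}
\item[{\rm (i)}] We have $k^\delta\max_{0\le j<h}|T_j-T_j^*|\toP0$.
\item[{\rm (ii)}] If $\delta\ge1$, then $k^{\delta-1}\max_{0\le j\le k-2}|U_j-U_j^*|\toP0$.
\item[{\rm (iii)}] If $\delta\ge2$, then $\PP(\widehat k_0>0)\to q$.
\end{enumerate}
\end{theorem}
\noindent See Section \ref{sec:proof-test} for the proof.

\begin{remark}
In \cite{BKS}, part (ii) is established for $j<h(k)$, whereas the proof of part (iii) applies it to all $j\le k-2$. The version above supplies the missing range.
\end{remark}

\section{Appendix}

\subsection{An Auxiliary Lemma}

\begin{lemma}\label{l:count}
We have $k\tau/n\toP1$ and $Z_h\toP\infty$.
\end{lemma}

\begin{proof}
Fix $x>0$ and let $N_x$ count the $Y_i$ that exceed $xn/k$. For large $n$ this binomial variable has mean $k/x$ and variance at most $k/x$, so $N_x/k\toP1/x$. Hence $\PP(k\tau/n>x)=\PP(N_x>k)$ tends to $1$ if $x<1$ and to $0$ if $x>1$. Since $h=o(k)$, we also have $\PP(Z_h\,k\tau/n>x)=\PP(N_x\ge h)\to1$ for every $x$.
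\end{proof}

\subsection{Proofs for Section \ref{sec:general}}

\subsubsection{The Minimax Rate}\label{sec:proof-hall}

The remainder is bounded as in \cite{BKS}, while Kolmogorov's inequality replaces the invariance principle used there.

\begin{proof}[{\bf Proof of Theorem \ref{t:hall}}]
If $B\tau^{-\rho}\le1/2$, then $|\log L(x)|\le2B\tau^{-\rho}$ for all $x\ge\tau$, and \eqref{e:R} gives $\max_{k_0<h}|R_{k_0,k}|\le8B\tau^{-\rho}$. The law of $\tau$ does not involve $F$, and Lemma \ref{l:count} yields $\tau^{-\rho}=O_\PP((k/n)^\rho)=O_\PP(k^{-1/2})$. So $\max_{k_0<h}|R_{k_0,k}|\le a(n)/2$ with probability tending to one, uniformly in $F$. Finally, by \eqref{e:ideal} and Kolmogorov's inequality,
$$
\PP\Big(\max_{k_0<h}|\hx^*_{k_0,k}-\xi|>\frac{a(n)}2\Big)\le\PP\Big(\max_{k_0<k}\Big|\sum_{i=k_0+1}^k(E_i-1)\Big|>\frac{k\,a(n)}{4\xi}\Big)\le\frac{16\,\xi^2}{k\,a(n)^2},
$$
which tends to zero.
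\end{proof}

\subsubsection{The Uniform Expansion}\label{sec:proof-main}

\begin{proof}[{\bf Proof of Theorem \ref{t:main}}]
Fix $\varepsilon\in(0,1/2]$, so that both bounds in \eqref{e:SO} are at most $\varepsilon\sqrt x$. For $x\ge z\ge1$ we have $0\le\psi(x)-\psi(z)\le\log(x/z)\le\sqrt{x/z}$. Combining this with \eqref{e:SO} at the point $x\wedge z$ gives
\begin{equation}\label{e:key}
|f_t(x\wedge z)-c\psi(x)|\le\Big(\varepsilon+\frac{|c|}{\sqrt z}\Big)\sqrt x,\qquad t\ge t_\varepsilon,\quad x,z\ge1 .
\end{equation}
Take $t=\tau$, $x=Z_i$ and $z=Z_{k_0+1}$, and average over $i=1,\dots,k$. Since $Z_{k_0+1}\ge Z_h$ for every $k_0<h$, Relation \eqref{e:R} shows that, on the event $\{\tau\ge t_\varepsilon\}$,
\begin{equation}\label{e:avg}
\max_{0\le k_0<h}\Bigg|\Big(1-\frac{k_0}{k}\Big)\frac{R_{k_0,k}}{g(\tau)}-\frac ck\sum_{i=1}^k\psi(Z_i)\Bigg|\le\Big(\varepsilon+\frac{|c|}{\sqrt{Z_h}}\Big)\,\frac1k\sum_{i=1}^k\sqrt{Z_i}.
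\end{equation}
The two averages depend neither on $k_0$ nor on the order of the $Z_i$. By Proposition \ref{p:pareto}(i) and the weak law of large numbers,
$$
\frac1k\sum_{i=1}^k\sqrt{Z_i}\toP\EE\sqrt Y=2,\qquad
\frac1k\sum_{i=1}^k\psi(Z_i)\toP\EE\psi(Y)=\int_1^\infty\nu^{-\rho-1}\,\PP(Y>\nu)\,d\nu=\frac1{1+\rho}.
$$
By Lemma \ref{l:count}, $\PP(\tau\ge t_\varepsilon)\to1$ and the right side of \eqref{e:avg} tends to $2\varepsilon$ in probability. As $\varepsilon$ is arbitrary,
$$
\max_{0\le k_0<h}\Big|\Big(1-\frac{k_0}{k}\Big)\frac{R_{k_0,k}}{g(\tau)}-\frac c{1+\rho}\Big|\toP0 .
$$
Here $k_0/k\le h/k\to0$, and $g(\tau)/g(n/k)\toP1$ by Lemma \ref{l:count} and \eqref{e:UCT}. This proves \eqref{e:main}. Multiplying by $k^\delta g(n/k)\to A$ gives \eqref{e:main-A}.
\end{proof}

\subsubsection{The Level of the Test}\label{sec:proof-test}

\begin{proof}[{\bf Proof of Theorem \ref{t:test}}]
As in \cite{BB}, we use the scaled log-spacings $V_i:=i\log(X_{(n-i+1,n)}/X_{(n-i,n)})\ge0$, for which $(k-j)\hx_{j,k}=\sum_{i=j+1}^kV_i$. Put
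$$
\eta:=\max_{1\le i\le k}|V_i-\xi E_i|,\qquad M:=\max_{1\le i\le k}E_i,\qquad \mu:=\min_{0\le j<k}\hx^*_{j,k}.
$$
By \eqref{e:ideal}, $|R_{j,k}|\le\eta$ for all $j<k$. A union bound gives $M=o_\PP(k)$. Moreover $1/\mu=O_\PP(1)$, because the running means of an infinite i.i.d.\ exponential sequence have an almost surely positive infimum.

To bound $\eta$, note that $V_i-\xi E_i=i\,g(\tau)\big(f_\tau(Z_i)-f_\tau(Z_{i+1})\big)$. For $\varepsilon\le1/2$, on the event $\{\tau\ge t_\varepsilon\}$, condition \eqref{e:SO} yields
$$
\frac{|V_i-\xi E_i|}{g(\tau)}\le|c|\,i\log\frac{Z_i}{Z_{i+1}}+2\varepsilon\, i\sqrt{Z_i}\le|c|M+2\varepsilon\sum_{l=1}^k\sqrt{Z_l},
$$
where the last step uses $Z_l\ge Z_i$ for $l\le i$. The right side divided by $k$ tends to $4\varepsilon$ in probability, and $g(\tau)=O_\PP(k^{-\delta})$. Therefore
\begin{equation}\label{e:eta}
\eta=o_\PP(k^{1-\delta}).
\end{equation}

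\noindent{\em Part (i).} By Theorem \ref{t:main}, $r:=\max_{j<h}|R_{j,k}|=O_\PP(k^{-\delta})$, so $\PP(r\le\mu/2)\to1$. On this event, for all $j<h$,
$$
(k-j)|T_j-T_j^*|=\Bigg|\frac{V_{j+1}}{\hx_{j,k}}-\frac{\xi E_{j+1}}{\hx^*_{j,k}}\Bigg|\le\frac{2\eta}{\mu}+\frac{2\xi Mr}{\mu^2}=o_\PP(k^{1-\delta}).
$$
The claim follows since $k-j\ge k/2$.

\medskip
\noindent{\em Part (ii).} Let $0\le j\le k-2$, $m=k-j-1$ and $\varphi(v,s)=(1+v/(ms))^{-m}$. Then
$$
T_j^{\,m}=\varphi(V_{j+1},\hx_{j+1,k}),\qquad (T_j^*)^m=\varphi(\xi E_{j+1},\hx^*_{j+1,k}).
$$
For $v\ge0$ and $s>0$, Bernoulli's inequality gives
$$
|\partial_v\varphi|+|\partial_s\varphi|=\frac1s\cdot\frac{1+v/s}{(1+v/(ms))^{m+1}}\le\frac1s .
$$
The two points at which $\varphi$ is evaluated differ by at most $\eta$ in each coordinate. If $\eta\le\mu/2$, then $s\ge\mu/2$ on the segment joining them, and so
$$
\max_{0\le j\le k-2}|U_j-U_j^*|\le4\eta/\mu .
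$$
For $\delta\ge1$, Relation \eqref{e:eta} shows that $\PP(\eta\le\mu/2)\to1$ and that this bound is $o_\PP(k^{1-\delta})$.

\medskip
\noindent{\em Part (iii).} We first recall why the $U_j^*$ are i.i.d.\ uniform on $(0,1)$, as observed in \cite{BKS}. The sums $\Gamma_m:=E_{k-m+1}+\dots+E_k$ have joint density $e^{-\gamma_k}$ on $0<\gamma_1<\dots<\gamma_k$. Given $\Gamma_{m+1},\dots,\Gamma_k$, the first $m$ sums are thus an ordered uniform sample from $(0,\Gamma_{m+1})$. Hence $(T^*_{k-m-1})^m=(\Gamma_m/\Gamma_{m+1})^m$ is uniform and independent of the ratios with larger $m$. The map $u\mapsto|2u-1|$ preserves uniformity, which proves the assertion. In particular, the test applied to the ideal sample finds outliers with probability exactly $q$.

Now fix $\varepsilon>0$. The tests on the two samples can disagree only if $\max_j|U_j-U_j^*|>\varepsilon/k$, or if some $U_j^*$ lies within $\varepsilon/k$ of $1-\alpha_j$. For $\delta\ge2$ the first event has vanishing probability by part (ii). The second has probability at most $2\varepsilon$. So $\limsup_n|\PP(\widehat k_0>0)-q|\le2\varepsilon$ for every $\varepsilon>0$.
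\end{proof}

\end{document}
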